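\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\KB{\mathbf{KB}}
\def\KDB{\mathbf{KDB}}
\def\KTB{\mathbf{KTB}}
\def\Alt{\mathbf{Alt}}
\def\Log{\mathrm{Log}}
\def\var{\mathrm{var}}
\newcommand{\convention}[1]{\begin{center}\fbox{\parbox{0.85\textwidth}{\centering #1}}\end{center}}
\begin{document}
\title{About infinitary formulas and the role of parameters\\
in symmetric modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unifier of a formula in a normal modal logic is a substitution turning that formula into a theorem.
A unifiable formula is infinitary when it has an infinite minimal complete set of unifiers, and nullary when it has no minimal complete set at all.
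Using parameters, Balbiani and Gencer found in $\KB$, $\KDB$ and $\KTB$ a nullary formula whose unifiers are generated by two infinite chains.
We ask which other shapes are possible and which of them need parameters.
Comparing unifiers on the variables of the formula, we prove that in every normal extension of $\KB$, the unifiers of a formula are generated by $m$ single unifiers and $n$ chains, mutually unrelated.
In $\KB$, $\KDB$ and $\KTB$, all $m,n\leq\omega$ occur with one parameter, and exactly the finite ones occur without parameters.
In particular, these logics have infinitary formulas, but only with parameters.
We also prove that the logics of the reflexive and of the irreflexive infinite line are finitary without parameters, although nullary with them, and that the logic of an infinite, connected, locally finite, vertex-transitive graph is nullary without parameters whenever its number of ends is not two.
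\end{abstract}

\section{Introduction}
To unify a formula $\varphi$ in a normal modal logic is to find a substitution that turns $\varphi$ into a theorem.
One would like to describe all such substitutions as the instances of a set of pairwise incomparable ones.
According as this takes one, finitely many or infinitely many substitutions, $\varphi$ is unitary, finitary or infinitary.
If it cannot be done, $\varphi$ is nullary~\cite{BaaderGhilardi}.
Formulas may contain parameters, that is, atoms which substitutions must leave alone.
Unification of parameter-free formulas is called elementary.

For elementary unification, $\mathbf{K4}$ and $\mathbf{S4}$ are finitary~\cite{Ghilardi}, and so is $\K+\Box^{k}\bot$ for $k\geq2$~\cite{BGRT,Lukashov}.
The weakly transitive, weakly symmetric logics are unitary~\cite{Kostrzycka}.
The logic $\K$ is nullary~\cite{Jerabek}, and its unification problem has recently been proved undecidable~\cite{Pawlowski}.
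Balbiani and Gencer proved that $\KB$, $\KDB$ and $\KTB$ are nullary with parameters~\cite{BG19}, and extended this to all logics between $\KB$ and $\KTB$~\cite{BG20}.
The infinitary type has been more elusive (see~\cite[Section~5.2]{DKW}), and we know of no earlier infinitary formula in these logics.

The proof in~\cite{BG19} gives more than its statement: the unifiers of the formula used there are generated by exactly two infinite chains which never meet.
This suggests a question.
\emph{Which shapes can a set of unifiers have in a symmetric logic, and which of them need parameters?}
We prove the following.
\begin{itemize}
\item In every normal extension of $\KB$, the unifiers of a formula are generated by $m$ single unifiers and $n$ infinite chains, mutually unrelated, where $m,n\leq\omega$. Without parameters, $m$ and $n$ are finite (Proposition~\ref{p:shape}).
\item In $\KB$, $\KDB$ and $\KTB$ there is no other restriction, and one parameter suffices (Proposition~\ref{p:profiles}). This answers the question completely for these three logics. In particular they have infinitary formulas, whereas no normal extension of $\KB$ has a parameter-free one.
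\item Even the chains may need parameters. The logics $\KDB.\Alt_{2}$ and $\KTB.\Alt_{3}$ of the infinite line are finitary for elementary unification, although they are nullary with one parameter (Proposition~\ref{p:alt}).
\item For logics of infinite, connected, locally finite, vertex-transitive graphs, elementary nullary formulas can be absent only if the graph has exactly two ends (Proposition~\ref{p:ends}).
\end{itemize}
As in~\cite{Ghilardi}, we compare unifiers of $\varphi$ on the variables of $\varphi$, whereas~\cite{BG19} compares them on all variables.
In general, this choice can affect the type~\cite{BaaderGil}.

Several ideas come from elsewhere.
Playing the degree of a unifier against a long path is due to Je\v{r}\'abek~\cite{Jerabek}, and orienting a symmetric relation by three labels is done in~\cite{BG19}.
Directed sets of unifiers were studied by Ghilardi and Sacchetti~\cite{GS}.
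Marra and Spada~\cite{MS} lift circle-valued maps to the line in their work on \L ukasiewicz logic.
Lemma~\ref{l:amalgam} uses a device akin to the homotopies of subshifts of Poirier and Salo~\cite{PS}.
Section~\ref{s:line} gives a modal counterpart of the fact that a one-dimensional mixing subshift of finite type with a fixed point is a retract of a full shift (see~\cite{Boyle} and~\cite[Theorems~1.3 and~1.5]{PS}).
Our proofs depend on none of these results.
For the basic modal logic we use, see~\cite{BRV,CZ}.

\section{Syntax}
This section fixes our notation for formulas and substitutions.

\paragraph{Formulas}
Formulas are built with $\bot$, $\neg$, $\vee$ and $\Box$ from a countably infinite set of {\it variables} and a countable set of {\it parameters} containing a fixed parameter $p$.
Variables and parameters are {\it atoms}.
We write $\var(\varphi)$ for the set of variables of $\varphi$ and $\deg(\varphi)$ for its modal degree.
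Besides the usual abbreviations, we use
\begin{itemize}
\item $\Box^{\leq k}\varphi::=\varphi\wedge\Box\varphi\wedge\ldots\wedge\Box^{k}\varphi$ and $\Diamond^{\leq k}\varphi::=\neg\Box^{\leq k}\neg\varphi$,
\item $\Diamond^{=0}\varphi::=\varphi$ and $\Diamond^{=k+1}\varphi::=\Diamond^{\leq k+1}\varphi\wedge\neg\Diamond^{\leq k}\varphi$.
\end{itemize}

\paragraph{Substitutions}
A {\it substitution} $\sigma$ maps a finite set of variables, its domain, to formulas.
It acts on formulas by leaving all other atoms unchanged.
Its degree is the largest degree of its values.
The substitution $\sigma\circ\tau$ has the domain of $\sigma$ and sends $x$ to $\tau(\sigma(x))$.
A formula is {\it ground} if it contains no variable and {\it elementary} if it contains no parameter.
A substitution is ground, or elementary, if all its values are.

\section{Semantics}
This section collects the facts about models that we need.

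\paragraph{Frames and models}
Throughout the paper,
\convention{all frames $(W,R)$, and all models, are symmetric.}
We regard frames as graphs, possibly with loops.
Let $d(s,t)$ be the length of a shortest walk from $s$ to $t$, and let $B_{k}(s)=\{t:\ d(s,t)\leq k\}$.
Thus $\Diamond^{=k}\varphi$ says that the nearest state satisfying $\varphi$ is at distance $k$.
The truth at $s$ of a formula of degree at most $k$ depends only on the restriction of the model to $B_{k}(s)$.
Given a model $M$, let $M^{\sigma}$ be obtained by making each $x$ in the domain of $\sigma$ true exactly where $\sigma(x)$ is true in $M$.
Then $M^{\sigma},s\models\varphi$ iff $M,s\models\sigma(\varphi)$.

Fix a finite set of atoms.
The {\it $0$-type} of a state is the set of those atoms true at it.
Its {\it $(k+1)$-type} consists of its $0$-type and the set of $k$-types of its successors.
There are finitely many $k$-types, and each is defined by a formula of degree at most $k$.
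Two states have the same $k$-type iff they agree on all formulas of degree at most $k$ in these atoms.

\paragraph{Logics}
A {\it symmetric logic} is a consistent normal modal logic $L$ containing $\KB$, closed under uniform replacement of atoms by formulas.
By the canonical model, each formula outside $L$ fails in some model in which all of $L$ is true.
The logics $\KB$, $\KDB$ and $\KTB$ are determined by all frames, the serial frames and the reflexive frames.
For $n\geq1$, the logics $\KB.\Alt_{n}$, $\KDB.\Alt_{n}$ and $\KTB.\Alt_{n}$ are determined by those of these frames in which every state has at most $n$ successors.
An elementary ground formula is equivalent in $\KDB$ to $\bot$ or $\top$, and in $\KB$ to $\bot$, $\top$, $\Box\bot$ or $\Diamond\top$.

Let $\Log(F)$ be the logic of the frame $F$.
The two {\it lines} are
$$\Lambda_{2}=(\Z,\{(i,j):\ |i-j|=1\}),\qquad\Lambda_{3}=(\Z,\{(i,j):\ |i-j|\leq1\}).$$

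\begin{lemma}\label{l:lines}
$\Log(\Lambda_{2})=\KDB.\Alt_{2}$ and $\Log(\Lambda_{3})=\KTB.\Alt_{3}$.
\end{lemma}
\begin{proof}
Let $F$ be a connected serial frame whose states have at most two successors.
Choose $f(0)Rf(1)$ and extend $f$ in both directions so that $\{f(i-1),f(i+1)\}$ is always the set of successors of $f(i)$.
Then $f$ is a bounded morphism from $\Lambda_{2}$ onto $F$.
In the reflexive case, apply this after deleting the loops, the one-state frame being trivial.
\end{proof}

\paragraph{Cylinders}
For a model $M=(W,R,V)$, let $M[k]$ be the model on $W\times\{0,\ldots,k\}$ in which $(s,i)$ and $(t,j)$ are adjacent iff $sRt$ and $|i-j|\leq1$, and in which $(s,i)$ satisfies the same atoms as $s$.
It is serial, or reflexive, if $M$ is.
When $M$ is serial, $(s,i)$ and $(s,i+1)$ have a common neighbour.

\begin{lemma}\label{l:cylinder}
Add to $M[k]$ new states, and new edges whose ends are new or lie in $W\times\{k\}$.
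In the resulting model, each $(s,0)$ has the $k$-type that $s$ has in $M$.
\end{lemma}
\begin{proof}
By induction on $j$, the state $(s,i)$ has the $j$-type of $s$ whenever $i+j\leq k$.
\end{proof}

The next lemma is known as the rule of margins (see~\cite{Williamson,Jerabek}).

\begin{lemma}\label{l:margins}
Let $L$ be $\KDB$ or $\KTB$. If $(\chi\rightarrow\Box\chi)\in L$ then $\chi\in L$ or $\neg\chi\in L$.
\end{lemma}
\begin{proof}
Suppose $M,s\models\chi$ and $M',s'\models\neg\chi$ on frames for $L$, and let $k=\deg(\chi)$.
In the disjoint union of $M[k]$ and $M'[k]$, join $(s,k)$ to $(s',k)$.
A walk now leads from $(s,0)$, where $\chi$ holds, to $(s',0)$, where it fails.
Hence $(\chi\rightarrow\Box\chi)\notin L$.
\end{proof}

\section{Unification}
This section recalls the unification types, relative to a symmetric logic $L$.

\paragraph{Unifiers}
For substitutions with the same domain, $\sigma\simeq\tau$ means that $(\sigma(x)\leftrightarrow\tau(x))\in L$ for all $x$ in that domain.
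We write $\sigma\preceq\tau$ if $\sigma\circ\upsilon\simeq\tau$ for some $\upsilon$.
Then $\sigma$ is {\it more general} than $\tau$, and $\tau$ is an {\it instance} of $\sigma$.
A {\it unifier} of $\varphi$ is a substitution $\sigma$ with domain $\var(\varphi)$ such that $\sigma(\varphi)\in L$.
A set of unifiers is {\it complete} if every unifier is an instance of one of its members, and {\it minimal} if its members are pairwise incomparable.

\paragraph{Types}
A unifiable formula is {\it unitary}, {\it finitary} or {\it infinitary} if it has a minimal complete set of unifiers of size $1$, of finite size greater than $1$, or of infinite size.
Otherwise it is {\it nullary}.
A logic is nullary if it has a nullary formula, and unitary if all its unifiable formulas are unitary.
It is finitary if it is not unitary and all its unifiable formulas are unitary or finitary.
Its type for {\it elementary unification} is defined in the same way from elementary formulas alone.

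Every unifier of an elementary formula is an instance of an elementary unifier: replace its parameters by fresh variables.
Moreover, if $\sigma\circ\upsilon\simeq\tau$ with $\sigma$ and $\tau$ elementary, then $\upsilon$ can be made elementary by replacing its parameters by $\bot$.
So the type of an elementary formula does not depend on whether its unifiers may contain parameters.

\section{Playing with families of unifiers}
The following lemma is where symmetry shapes the set of unifiers.

\begin{lemma}\label{l:amalgam}
In a symmetric logic $L$, if two unifiers $\sigma,\tau$ of $\varphi$ have a common instance then some unifier of $\varphi$ is more general than both.
\end{lemma}
\begin{proof}
Replacing variables by $\bot$ in the common instance, we get ground substitutions $\alpha$ and $\beta$, defined on the variables occurring in the values of $\sigma$ and $\tau$ respectively, such that $\sigma\circ\alpha\simeq\tau\circ\beta$.
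Let $k$ bound the degrees of $\varphi$, $\sigma$ and $\tau$, let $z$ be a fresh variable, and put
\begin{itemize}
\item $\alpha'(y)=(\Box^{\leq3k}z\wedge y)\vee(\neg\Box^{\leq3k}z\wedge\alpha(y))$,
\item $\beta'(y)=(\Box^{\leq3k}\neg z\wedge y)\vee(\neg\Box^{\leq3k}\neg z\wedge\beta(y))$,
\item $\rho(x)=(z\wedge\alpha'(\sigma(x)))\vee(\neg z\wedge\beta'(\tau(x)))$.
\end{itemize}
Replacing $z$ by $\top$ and by $\bot$ shows that $\rho\preceq\sigma$ and $\rho\preceq\tau$.
Let $s$ be a state of a model $M$ in which $L$ is true.
To prove $M^{\rho},s\models\varphi$, it suffices to find a unifier $\pi$ of $\varphi$ such that $M^{\rho}$ and $M^{\pi}$ agree on $B_{k}(s)$.
\\
{\bf ---~Case ``$z$ is constant on $B_{k}(s)$'':}
Take $\pi=\sigma\circ\alpha'$ if $z$ is true there, and $\pi=\tau\circ\beta'$ if it is false.
\\
{\bf ---~Case ``$z$ is not constant on $B_{k}(s)$'':}
Both $\Box^{\leq3k}z$ and $\Box^{\leq3k}\neg z$ fail throughout $B_{2k}(s)$.
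On that ball, $M^{\alpha'}$ agrees with $M^{\alpha}$ and $M^{\beta'}$ agrees with $M^{\beta}$.
Hence, on $B_{k}(s)$, the formulas $\alpha'(\sigma(x))$, $\alpha(\sigma(x))$, $\beta(\tau(x))$ and $\beta'(\tau(x))$ all agree.
Take $\pi=\sigma\circ\alpha$.
\end{proof}

Lemma~\ref{l:amalgam} fails in $\K$ and in $\mathbf{S4}$.
There, $\Box x\vee\Box y$ is unified by replacing $x$, or $y$, or both by $\top$, but every unifier turns $x$ or $y$ into a theorem.

Call two unifiers of $\varphi$ {\it related} if some unifier of $\varphi$ is more general than both.
This relation is transitive: if $\rho\preceq\sigma,\tau$ and $\rho'\preceq\tau,\pi$, then Lemma~\ref{l:amalgam} applies to $\rho$ and $\rho'$.
Its equivalence classes are the {\it families} of $\varphi$.
Comparable unifiers lie in the same family, so each family is directed.
A family is {\it principal} if it has a most general member.
The {\it profile} of $\varphi$ is the pair $(m,n)$, where $m\leq\omega$ is the number of its principal families and $n\leq\omega$ is the number of the others.
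For example, the formula of~\cite{BG19} has profile $(0,2)$.

\begin{proposition}\label{p:shape}
Let $\varphi$ be unifiable, with profile $(m,n)$, in a symmetric logic.
\begin{enumerate}
\item $\varphi$ has a complete set of unifiers consisting of $m$ single unifiers and $n$ infinite chains of strictly increasing generality, all taken from different families.
\item $\varphi$ is nullary iff $n>0$. If $n=0$, its minimal complete sets have size $m$.
\item If $\varphi$ is elementary then $m+n\leq4^{|\var(\varphi)|}$. Hence $\varphi$ is not infinitary.
\end{enumerate}
\end{proposition}
\begin{proof}
$(1)$: Take a most general member of each principal family.
Enumerate any other family as $\tau_{0},\tau_{1},\ldots$ and put $\sigma_{0}=\tau_{0}$.
Let $\sigma_{i+1}$ be a member more general than $\sigma_{i}$, than $\tau_{i+1}$, and than some member which is not an instance of $\sigma_{i}$.
\\
$(2)$: Let $\Sigma$ be minimal and complete.
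If $\sigma,\tau\in\Sigma$ are related, some member of $\Sigma$ is more general than both, so $\sigma=\tau$.
Thus $\Sigma$ has exactly one member in each family, and this member is most general in it.
Conversely, if $n=0$ then the set given by $(1)$ is minimal.
\\
$(3)$: Each family contains an elementary unifier, hence an elementary ground one.
Up to $\simeq$, there are at most $4^{|\var(\varphi)|}$ of those.
\end{proof}

The next lemma allows us to disregard states without successors.

\begin{lemma}\label{l:dead}
Let $(L,L')$ be $(\KB,\KDB)$ or $(\KB.\Alt_{n},\KDB.\Alt_{n})$.
\begin{enumerate}
\item A formula unifiable in $L$ has the same profile in $L$ and in $L'$.
\item If $\varphi$ is unifiable in $L'$ then $\Diamond\top\rightarrow\varphi$ has in $L$ the profile that $\varphi$ has in $L'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A connected frame for $L$ is a frame for $L'$ or a single irreflexive state.
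\\
$(1)$: Let $[\sigma,\tau]$ send $x$ to $(\Diamond\top\wedge\sigma(x))\vee(\Box\bot\wedge\tau(x))$.
Let $\gamma$ unify $\varphi$ in $L$ and put $\lambda(x)=(\varphi\wedge x)\vee(\neg\varphi\wedge\gamma(x))$.
Then $\lambda(\varphi)$ holds at states without successors.
Hence, if $\sigma$ is a unifier in $L'$ then $\sigma^{+}=[\sigma,\lambda]$ is a unifier in $L$, and $\sigma^{+}\simeq\sigma$ in $L'$.
Let $\tau$ be a unifier in $L$, so that $\lambda\circ\tau\simeq\tau$.
If $\sigma\circ\upsilon\simeq\tau$ in $L'$ then $\sigma^{+}\circ[\upsilon,\tau]\simeq\tau$ in $L$.
Thus $\sigma\preceq\tau$ in $L'$ iff $\sigma^{+}\preceq\tau$ in $L$.
Consequently, the inclusion of the unifiers in $L$ among the unifiers in $L'$ induces a bijection between families, under which principal families correspond.
\\
$(2)$: The formula $\Diamond\top\rightarrow\varphi$ is unifiable in $L$ and equivalent to $\varphi$ in $L'$. Apply $(1)$.
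\end{proof}

We shall also need a supply of chains.
For a formula $\theta$ not containing $x_{0},x_{1},x_{2}$, and with indices modulo $3$, let
$$\nu(\theta)::=\bigwedge_{i}\big((x_{i}\rightarrow\neg x_{i+1})\wedge(x_{i}\rightarrow\theta\vee\Diamond x_{i-1})\big).$$
For $c\in\{2,3\}$, let $\theta_{c}$ say that more than $c$ of the formulas $\Diamond(y\wedge y')$, $\Diamond(y\wedge\neg y')$, $\Diamond(\neg y\wedge y')$ and $\Diamond(\neg y\wedge\neg y')$ are true.
Call a connected frame {\it $c$-tailed} if some state has more than $c$ successors and, for each $k$, some ball $B_{k}(s)$ is isomorphic to the ball $B_{k}(0)$ of $\Lambda_{c}$, with $s$ corresponding to $0$.
An example is the frame $\Lambda_{c}^{+}$ obtained from $\Lambda_{c}$ by attaching to $0$ one new state, reflexive if $c=3$.

\begin{lemma}\label{l:chain}
Let $L$ be a symmetric logic valid in $\Lambda_{c}$.
\begin{enumerate}
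\item $\nu(p)$ is nullary.
\item If $L$ contains $\KDB$ and is valid in a $c$-tailed frame then $\nu(\theta_{c})$ has profile $(0,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ be $p$ or $\theta_{c}$, and let $z$ be fresh.
Let $\sigma_{n}$ fix the variables of $\theta$ and send $x_{i}$ to the disjunction of the formulas $\Diamond^{=j}(\theta\wedge z)$ with $j<n$ and $j\equiv i$ modulo $3$.
Each $\sigma_{n}$ unifies $\nu(\theta)$, and replacing $z$ by $\bot$ gives $\sigma_{n}\preceq\sigma_{0}$.
So the $\sigma_{n}$ lie in one family.
Suppose it has a most general member $\mu$, and let $k>\deg(\mu)$.

For $(1)$, let $M$ be a model on $\Lambda_{c}$ with $p$ and $z$ true at $0$ only, and let $s=k+1$.
For $(2)$, let $M$ be a model on the $c$-tailed frame with $\theta_{c}\wedge z$ true somewhere, and let $s$ be as in the definition of such frames.
For large $n$, some $\sigma_{n}(x_{i})$ holds at $s$.
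Choose $\upsilon$ with $\mu\circ\upsilon\simeq\sigma_{n}$, and let $N$ be the restriction of $M^{\upsilon}$ to $B_{k}(s)$.
Then $N^{\mu},s\models x_{i}$.
The frame of $N$ is a finite segment of $\Lambda_{c}$, which validates $L$ by Lemma~\ref{l:lines}.
So $\nu(\theta)$ is true throughout $N^{\mu}$, whereas $\theta$ is false throughout $N^{\mu}$.
Hence there is an infinite walk whose $j$-th state satisfies $x_{i-j}$.
Any three consecutive states of this walk are distinct, which is impossible in a finite segment.
Thus the family is not principal.

In case $(2)$, each family contains a unifier with values in $\{\bot,\top\}$.
Such a unifier makes $\theta_{c}$ false, so it sends every $x_{i}$ to $\bot$ and is an instance of $\sigma_{0}$.
Hence there is no other family.
\end{proof}

\section{About the profiles in $\KB$, $\KDB$ and $\KTB$}
We now construct an infinitary formula.
Until Proposition~\ref{p:profiles},
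\convention{$L$ is $\KDB$ or $\KTB$, and all models are based on frames for $L$.}
Let $\iota$ be the conjunction of the following formulas, for all $i$ modulo $7$:
\begin{itemize}
\item[(a)] exactly one of $x_{0},\ldots,x_{6}$ is true,
\item[(b)] $x_{i}\rightarrow\Box(x_{i-1}\vee x_{i}\vee x_{i+1})$,
\item[(c)] $p\rightarrow x_{0}\wedge y$,
\item[(d)] $x_{i}\wedge y\wedge\neg p\rightarrow\Diamond(x_{i-1}\wedge y)$,
\item[(e)] $x_{i}\wedge y\rightarrow\Box(\neg y\rightarrow x_{i+1})$,
\item[(f)] $x_{i}\wedge\neg y\rightarrow\Box(\neg y\rightarrow x_{i})$,
\item[(g)] $x_{i}\wedge y\wedge\Diamond\neg y\rightarrow\Box(x_{i+1}\rightarrow\neg y)$.
\end{itemize}
The {\it level} of a state is its distance, possibly infinite, to the states satisfying $p$.
For $n\geq1$, let $\gamma_{n}$ be the ground substitution such that
\begin{itemize}
\item $\gamma_{n}(y)$ says that the level is less than $n$,
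\item $\gamma_{n}(x_{i})$ says that the minimum of the level and $n$ is congruent to $i$ modulo $7$.
\end{itemize}
Levels change by at most $1$ along an edge, and a state of finite positive level has a neighbour of smaller level.
It follows that each $\gamma_{n}$ unifies (a)--(g).
We shall see that there is no other unifier.

Fix a unifier $\sigma$ of $\iota$ and let $k=\deg(\sigma)$.
In any model, the {\it label} of a state is the residue $i$ for which $\sigma(x_{i})$ holds at it.
The state is {\it low} if $\sigma(y)$ holds at it, and {\it high} otherwise.
If $d(s,t)\leq2$ then, by (b), the label of $t$ minus that of $s$ is represented by a unique integer $\Delta(s,t)$ with $|\Delta(s,t)|\leq d(s,t)$.
The {\it rise} of a walk is the sum of $\Delta$ over its steps.

\begin{lemma}\label{l:rise}
The rise of any walk is at most $4k+1$ in absolute value.
It is $0$ if both ends of the walk satisfy $p$.
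\end{lemma}
\begin{proof}
Let $s_{0},\ldots,s_{m}$ be a walk in $M$.
In $M[k]$, make any two states of $W\times\{k\}$ adjacent.
Let $r_{i}$ be the rise of the walk $(s_{0},i),\ldots,(s_{m},i)$.
By Lemma~\ref{l:cylinder}, $r_{0}$ is the rise of the given walk.
The sum of $\Delta$ around $(s_{j},i)$, $(s_{j+1},i)$, $(s_{j+1},i+1)$, $(s_{j},i+1)$ is a multiple of $7$ of absolute value at most $1+2+1+2$.
So it is $0$.
Summing over $j$ gives
$$r_{i+1}-r_{i}=\Delta((s_{m},i),(s_{m},i+1))-\Delta((s_{0},i),(s_{0},i+1)).$$
Likewise $\Delta$ sums to $0$ around any three states of $W\times\{k\}$, so $r_{k}=\Delta((s_{0},k),(s_{m},k))$.
Hence $|r_{0}|\leq4k+1$.
If $s_{0}$ and $s_{m}$ satisfy $p$, then all $(s_{0},i)$ and $(s_{m},i)$ have label $0$ by (c), and $r_{0}=0$.
\end{proof}

\begin{lemma}\label{l:low}
A low state has a finite level $m$, and its label is $m$ modulo $7$.
Its model contains low states of all levels below $m$.
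\end{lemma}
\begin{proof}
Starting from a low state $s$, use (d) to walk through low states, each step having rise $-1$, until $p$ holds.
By Lemma~\ref{l:rise}, this takes a finite number $m$ of steps.
So $s$ has label $m$ modulo $7$ and level at most $m$.
Any walk from a state satisfying $p$ to $s$, followed by this walk, has rise $0$.
The former walk therefore has rise $m$, hence length at least $m$.
Thus $s$ has level $m$, and the $j$-th state of our walk has level $m-j$.
\end{proof}

By Lemma~\ref{l:rise} and the proof just given, low states have level at most $4k+1$.
So some model has a high state of finite level.
Let $n$ be the least such level, over all models.
By (c), $n\geq1$.
All states of level less than $n$ are low.
All states of level $n$ have label $n$ modulo $7$: by Lemma~\ref{l:low} if they are low, and by (e) if they are high.

\begin{lemma}\label{l:high}
In every model, all states of level $n$ are high.
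\end{lemma}
\begin{proof}
By (g), two states of level $n$ with a common neighbour of level $n-1$ are both high or both low.
Let $s$ in $M$ and $s'$ in $M'$ have level $n$, with $s$ high.
Let $t$ and $t'$ be respective neighbours of level $n-1$.
In the disjoint union of $M[k]$ and $M'[k]$, join $(t,k)$ to $(s',k)$.
The new edge links consecutive levels, so every state $(u,i)$ still has the level of $u$.
In the sequence
$$(s,0),\ldots,(s,k),(s',k),\ldots,(s',0),$$
consecutive states have a common neighbour of the form $(t,i)$ or $(t',i)$.
By Lemma~\ref{l:cylinder}, $(s,0)$ is high.
Hence so is $(s',0)$, and so is $s'$.
\end{proof}

\begin{lemma}\label{l:rigid}
$\sigma\simeq\gamma_{n}$. Consequently, $\iota$ has profile $(\omega,0)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{l:low} and~\ref{l:high}, the low states are those of level less than $n$, and their labels are as $\gamma_{n}$ prescribes.
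A high state of finite level is connected through high states to a state of level $n$, so it has label $n$ modulo $7$ by (f).
If $s$ has infinite level in $M$, attach to $(s,k)$ in $M[k]$ a new reflexive state satisfying $p$.
Then $(s,0)$ is high, has finite level and has the label of $s$.
So this label is again $n$ modulo $7$.

Thus every unifier of $\iota$ is equivalent to some $\gamma_{n}$.
The $\gamma_{n}$ are ground and pairwise inequivalent, so they lie in distinct principal families.
\end{proof}

\begin{proposition}\label{p:profiles}
In each of $\KB$, $\KDB$ and $\KTB$,
\begin{enumerate}
\item every pair $(m,n)$ with $m,n\leq\omega$ is the profile of a formula with at most one parameter,
\item the profiles of elementary formulas are exactly the pairs in $\N\times\N$,
\item $\Diamond\top\rightarrow\iota$ is infinitary, and no elementary formula is.
\end{enumerate}
\end{proposition}
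\begin{proof}
By Lemma~\ref{l:dead}, it suffices to consider $\KDB$ and $\KTB$.
The formulas $\bot$ and $\top$ have profiles $(0,0)$ and $(1,0)$.
Take $c=2$ for $\KDB$ and $c=3$ for $\KTB$.
Then $\nu(\theta_{c})$ has profile $(0,1)$ by Lemma~\ref{l:chain}, and $\iota$ has profile $(\omega,0)$ by Lemma~\ref{l:rigid}.
Rename the variables of these two formulas apart.
A unifier of their conjunction consists of some $\gamma_{n}$ and a unifier of $\nu(\theta_{c})$.
As the $\gamma_{n}$ are ground, this conjunction has profile $(0,\omega)$.

Profiles can be added.
Given $\varphi$ and $\psi$ with disjoint variables and a fresh $z$, consider
$$(z\rightarrow\Box z)\wedge\Big(z\rightarrow\varphi\wedge\bigwedge_{x\in\var(\psi)}\neg x\Big)\wedge\Big(\neg z\rightarrow\psi\wedge\bigwedge_{x\in\var(\varphi)}\neg x\Big).$$
By Lemma~\ref{l:margins}, its unifiers send $z$ to $\top$ or to $\bot$, up to equivalence.
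Those of the first kind are ordered like the unifiers of $\varphi$, those of the second kind like the unifiers of $\psi$, and the two kinds are incomparable.
So its profile is the sum of the profiles of $\varphi$ and $\psi$.
All required pairs are finite sums of the five profiles above, and the finite pairs need only the three elementary formulas.
Proposition~\ref{p:shape} gives the rest.
\end{proof}

\section{About the logics of the line}\label{s:line}
In $\KB$, $\KDB$ and $\KTB$, finitely many chains can be had without parameters.
We now show that on the line no chain can.
Until Proposition~\ref{p:alt},
\convention{$L=\Log(\Lambda_{c})$ with $c\in\{2,3\}$, $\varphi$ is elementary, $k>\deg(\varphi)$,\\ and $\gamma$ is a unifier of $\varphi$ with values in $\{\bot,\top\}$.}
A {\it letter} is a subset of $\var(\varphi)$.
We regard models on $\Lambda_{c}$ as two-way infinite words, and take types over $\var(\varphi)$.
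A {\it window} is a factor of length $2k+1$.
It is {\it legal} if $\varphi$ holds at its centre.
Mirror images of legal windows are legal.
Let $a=\{x:\ \gamma(x)=\top\}$, so that $a^{2k+1}$ is legal.
An {\it $a$-solution} is a two-way infinite word whose windows are all legal and whose letters, with finitely many exceptions, are $a$.
Let $\psi$ be the disjunction of the formulas defining the $k$-types that occur in $a$-solutions.
Note that $\psi$ implies $\varphi$.

\begin{lemma}\label{l:psi}
If $\sigma$ is an elementary unifier of $\varphi$ and $\sigma\preceq\gamma$ then $\sigma(\psi)\in L$.
\end{lemma}
\begin{proof}
Let $\sigma\circ\alpha\simeq\gamma$.
Given a model $M$ on $\Lambda_{c}$ and a state $s$, let $N$ agree with $M$ on $B_{k+\deg(\sigma)}(s)$ and with $M^{\alpha}$ elsewhere.
Then $N^{\sigma}$ is an $a$-solution agreeing with $M^{\sigma}$ on $B_{k}(s)$.
Hence $M^{\sigma},s\models\psi$.
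\end{proof}

\begin{lemma}\label{l:glue}
Suppose $0$ has the same $k$-type in the words $w$ and $w'$.
After possibly reflecting $w'$ about $0$, the following holds.
In the word that copies $w'$ at negative positions and $w$ at the others, every position has the $k$-type it had in the word it was copied from.
\end{lemma}
\begin{proof}
Let $T$ be the set of $(k-1)$-types of successors of $0$, which is the same in $w$ and $w'$.
Let $T^{+}$ be the set of $(k-1)$-types in $w$ of the nonnegative successors of $0$.
Let $t$ and $t'$ be the $(k-1)$-types of $-1$ in $w$ and $w'$.
We can arrange that $T=T^{+}\cup\{t'\}$.
Indeed, this is automatic if $t\in T^{+}$.
Otherwise, $t$ is the type in $w'$ of a successor of $0$ other than $0$ itself, and we reflect $w'$ if necessary to get $t'=t$.

Now all positions keep their $j$-types, by induction on $j\leq k$.
At position $0$, the induction step follows from $T=T^{+}\cup\{t'\}$.
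Elsewhere, it follows from the fact that $0$ has the same types in $w$ and $w'$.
\end{proof}

Call a word $u$ of length $2k$ {\it closable} if, for some finite word $v$, all windows of $a^{2k}vu$ are legal.

\begin{lemma}\label{l:closable}
If $\psi$ holds in $w$ at $0,\ldots,2k-1$ then $w_{0}\ldots w_{2k-1}$ is closable.
\end{lemma}
\begin{proof}
Let $w'$ be an $a$-solution in which $0$ has the same $k$-type as in $w$.
The word given by Lemma~\ref{l:glue} satisfies $\varphi$ at all positions less than $2k$, and is constantly $a$ far enough to the left.
\end{proof}

\begin{lemma}\label{l:retract}
There is a unifier $\varepsilon$ of $\varphi$ such that $\varepsilon\circ\sigma\simeq\sigma$ for every unifier $\sigma$ of $\varphi$ with $\sigma(\psi)\in L$.
\end{lemma}
\begin{proof}
For each of the finitely many closable words $u$, choose a witness $v(u)$.
Padding on the left with $a$, we may assume that all witnesses have the same length $\ell$.
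Let $K=\ell+k+1$.

Given a word $w$, let $\delta(i)$ be the distance, possibly infinite, from $i$ to the positions where $\psi$ fails.
Consider a maximal interval on which $\psi$ holds and on which $\delta$ takes a value at least $K+2k$.
Its {\it core} is the set of its positions with $\delta\geq K$, an interval with at least $4k+1$ elements.
Define a word $w^{*}$ as follows.
\begin{itemize}
\item In the cores, keep the letters of $w$.
\item If a core has a least element, its first $2k$ letters form a closable word $u$ by Lemma~\ref{l:closable}. Write $v(u)$ in the $\ell$ positions preceding the core.
\item If a core has a greatest element, do the mirror image of this.
\item Write $a$ everywhere else.
\end{itemize}
Two cores are separated by at least $2K-1=2\ell+2k+1$ positions, so more than $2k$ letters $a$ separate the witnesses written between them.
Hence each window of $w^{*}$ lies within a core, or is a window of some $a^{2k}v(u)u$ or of its mirror image, or is $a^{2k+1}$.
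Thus $\varphi$ is true throughout $w^{*}$.

The construction is modally definable.
The condition $\delta=j$ is expressed by $\Diamond^{=j}\neg\psi$.
A position is in a core iff it is within distance $2k$ of a position with $\delta\geq K+2k$.
Let $1\leq j\leq\ell$.
A position lies $j$ steps outside an end of a core whose letters, read inwards from that end, begin with $u_{0}\ldots u_{2k-1}$ iff it starts a walk $s_{-j},\ldots,s_{2k}$ such that
\begin{itemize}
\item $\delta(s_{i})=K+i$ for $-j\leq i\leq2k$,
\item $s_{i}$ carries the letter $u_{i}$ for $0\leq i<2k$.
\end{itemize}
Indeed, such a walk can neither pause nor turn back.
Its existence is expressed by nested diamonds, and the letter of $w^{*}$ at that position depends only on $j$ and $u$.
So there is an elementary substitution $\varepsilon$ with $w^{\varepsilon}=w^{*}$ for all $w$, and it unifies $\varphi$.

If $\psi$ is true throughout $w$ then $w^{*}=w$.
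Applying this to the words $M^{\sigma}$ gives $\varepsilon\circ\sigma\simeq\sigma$.
\end{proof}

\begin{proposition}\label{p:alt}
The logics $\KB.\Alt_{n}$, $\KDB.\Alt_{n}$ and $\KTB.\Alt_{n+1}$ have the following types.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $n=1$ & $n=2$ & $n\geq3$\\
\hline
elementary unification & unitary & finitary & nullary\\
unification with parameters & unitary & nullary & nullary\\
\hline
\end{tabular}
\end{center}
\end{proposition}
\begin{proof}
By Lemma~\ref{l:dead}, we may leave $\KB.\Alt_{n}$ aside.
\\
{\bf ---~Case ``$n=1$'':}
The classical argument applies.
Connected frames have diameter at most $1$, so $\Box^{\leq1}\varphi$ is constant on them.
If $\gamma$ unifies $\varphi$ then $x\mapsto(\Box^{\leq1}\varphi\wedge x)\vee(\neg\Box^{\leq1}\varphi\wedge\gamma(x))$ is a most general unifier.
\\
{\bf ---~Case ``$n=2$'':}
By Lemma~\ref{l:lines}, these are the logics of the two lines.
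Every unifier of an elementary $\varphi$ is an instance of an elementary unifier, which has an instance $\gamma$ with values in $\{\bot,\top\}$.
By Lemmas~\ref{l:psi} and~\ref{l:retract}, the substitutions $\varepsilon$ attached to these finitely many $\gamma$ form a complete set.
If $\sigma$ unifies $x\rightarrow\Box x$ then $\sigma(x)$ is constant in each model on $\Lambda_{c}$.
The constant is the same in all models, since any two finite words are factors of a single word.
So $x\rightarrow\Box x$ has profile $(2,0)$, and elementary unification is finitary.
On the other hand, $\nu(p)$ is nullary by Lemma~\ref{l:chain}.
\\
{\bf ---~Case ``$n\geq3$'':}
Apply Lemma~\ref{l:chain} with the frame $\Lambda_{2}^{+}$ or $\Lambda_{3}^{+}$.
\end{proof}

\section{About the logics of homogeneous frames}
We finally show that the finitary behaviour of the line is, among homogeneous frames, a one-dimensional phenomenon.
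For the rest of the paper,
\convention{$\Gamma=(W,R)$ is an infinite connected frame, each state has finitely many successors, and the automorphisms of $\Gamma$ act transitively on $W$.}
All models are based on $\Gamma$.
Fix $o\in W$ and let $b_{k}=|B_{k}(o)|$.
The {\it number of ends} of $\Gamma$ is the supremum over $k$ of the number of infinite components of $W\setminus B_{k}(o)$.
Note that deleting a finite set leaves finitely many components.

\begin{lemma}\label{l:names}
For every $r$ there is $r^{*}>r$ with the following property, for types over any finite set of variables.
Suppose the states of $B_{r^{*}}(s)$ have pairwise distinct $0$-types in $M$, and $s'$ has in $M'$ the $r^{*}$-type of $s$ in $M$.
Then the states of $B_{r^{*}}(s')$ have pairwise distinct $0$-types in $M'$, and some automorphism of $\Gamma$ sends $s$ to $s'$ and preserves the $0$-types of the states in $B_{r}(s)$.
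\end{lemma}
\begin{proof}
There is $q\geq r$ such that every automorphism of the subframe $B_{q}(o)$ fixing $o$ agrees on $B_{r}(o)$ with an automorphism of $\Gamma$.
Otherwise, one of the finitely many permutations of $B_{r}(o)$ would extend to all larger balls but not to $\Gamma$, contrary to K\"onig's lemma.
Let $r^{*}=q+1$.
For $j\leq r^{*}$, the same $0$-types occur in $B_{j}(s)$ and in $B_{j}(s')$, and both balls have $b_{j}$ states.
So matching $0$-types is a bijection between them.
If $\chi_{1},\chi_{2}$ define the $0$-types of $t_{1},t_{2}\in B_{q}(s)$, then $t_{1}Rt_{2}$ iff $\Diamond^{\leq q}(\chi_{1}\wedge\Diamond\chi_{2})$ holds at $s$.
The same goes for $s'$.
Hence the bijection is an isomorphism from $B_{q}(s)$ to $B_{q}(s')$ sending $s$ to $s'$.
Conclude by transitivity and the choice of $q$.
\end{proof}

\paragraph{Rules}
Let $A$ be a finite set containing $0$.
A {\it configuration} is a function $c$ from the pairs $(s,t)$ with $d(s,t)\leq1$ to $A$.
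It is {\it finite} if it vanishes at all but finitely many pairs.
A {\it rule} of radius $r\geq1$ is a property of pairs $(c,s)$ which is invariant under automorphisms, holds when $c=0$, and for each $s$ depends only on the values of $c$ at pairs in $B_{r}(s)$.
A configuration is {\it lawful} if it obeys the rule at every state.
The rule is {\it tame} if there is a constant $k$ such that, for every finite lawful $c$, there are a finite $D\subseteq W$ and finite lawful configurations $c_{U}$, for $U\subseteq D$, satisfying
\begin{itemize}
\item $c_{\emptyset}=0$ and $c_{D}=c$,
\item for each pair $(s,t)$, the value $c_{U}(s,t)$ depends only on $U\cap B_{k}(s)$.
\end{itemize}

\begin{lemma}\label{l:tame}
If $\Log(\Gamma)$ has no nullary elementary formula then every rule is tame.
\end{lemma}
\begin{proof}
Consider a rule of radius $r$.
Take $b_{2r^{*}}$ {\it colours}, and call a function from colours to $A$ a {\it table}.
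Choose a finite set $X$ of variables and a map from the subsets of $X$ onto the pairs (colour, table), giving $\emptyset$ the null table.
A model $M$ determines a configuration $c_{M}$, where $c_{M}(s,t)$ is the value of the table of $s$ at the colour of $t$.
Call $s$ {\it quiet} if all tables in $B_{r}(s)$ are null.
Call it {\it sound} if the states of $B_{r^{*}}(s)$ have pairwise distinct $0$-types over $X$ and $c_{M}$ obeys the rule at $s$.
By Lemma~\ref{l:names}, soundness depends only on the $r^{*}$-type.
So some elementary $\varphi$ with $\var(\varphi)=X$ holds exactly at the states that are quiet or sound.
If $\varphi$ is true throughout $M$ then $c_{M}$ is lawful.
The substitution $\gamma$ sending all of $X$ to $\bot$ unifies $\varphi$.
By hypothesis its family has a most general member $\mu$, which we may take elementary.
Let $k=\deg(\mu)+1$.

Let $c$ be finite and lawful.
Colour $W$ greedily so that distinct states at distance at most $2r^{*}$ get different colours.
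Give each $s$ the table sending the colour of each $t\in B_{1}(s)$ to $c(s,t)$ and all other colours to $0$.
Choose $m$ such that all non-null tables lie in $B_{m-r-r^{*}}(o)$.
Let $M_{1}$ encode these colours and tables on $B_{m}(o)$ and make all of $X$ false elsewhere.
Then $c_{M_{1}}=c$ and $\varphi$ is true throughout $M_{1}$.

Next we produce $M_{1}$ by a unifier.
Let $e=\deg(\varphi)$ and $\ell=m+2e$.
Take a variable $y_{t}$ for each $t\in B_{\ell^{*}}(o)$.
Let $M_{0}$ make $y_{t}$ true at $t$ only, and all other atoms false.
Let $\chi$ define the $\ell^{*}$-type of $o$ in $M_{0}$ over the variables $y_{t}$, and for $x\in X$ put
$$\sigma(x)=\Diamond^{\leq m}\chi\wedge\bigvee\{y_{t}:\ M_{1},t\models x\}.$$
Then $\sigma\preceq\gamma$, and $M_{0}^{\sigma}$ agrees with $M_{1}$ on $X$.
Let $u$ be a state of any model $M$.
If $\chi$ fails throughout $B_{m+e}(u)$, then $M^{\sigma}$ agrees with $M^{\gamma}$ on $B_{e}(u)$.
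Otherwise, let $\chi$ hold at $s\in B_{m+e}(u)$.
Lemma~\ref{l:names} gives an automorphism $g$ with $g(o)=s$ such that, for $t\in B_{\ell}(o)$, the state $g(t)$ satisfies $y_{t}$ and no other $y_{t'}$.
So $g$ carries the values of $X$ in $M_{1}$ on $B_{\ell}(o)$ to their values in $M^{\sigma}$ on $B_{\ell}(s)$, which contains $B_{e}(u)$.
In both cases $M^{\sigma},u\models\varphi$.
Thus $\sigma$ is a unifier in the family of $\gamma$, and $\mu\circ\upsilon\simeq\sigma$ for some $\upsilon$.

Let $M_{\bot}$ make all atoms false.
Since $M_{0}$ and $M_{\bot}$ differ at finitely many states, $M_{0}^{\upsilon}$ and $M_{\bot}^{\upsilon}$ differ on a finite set $D$.
For $U\subseteq D$, let $N_{U}$ agree with $M_{0}^{\upsilon}$ on $U$ and with $M_{\bot}^{\upsilon}$ elsewhere.
Let $c_{U}$ be the configuration of $N_{U}^{\mu}$.
It is lawful because $\mu$ is a unifier.
We have $c_{\emptyset}=0$ and $c_{D}=c$ because $\mu\circ\upsilon\simeq\sigma$.
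Finally, $c_{U}(s,t)$ depends only on $U\cap B_{k}(s)$, which also shows that $c_{U}$ is finite.
\end{proof}

\begin{lemma}\label{l:many}
If every rule is tame then $\Gamma$ has at most two ends.
\end{lemma}
\begin{proof}
Suppose $W\setminus B_{r}(s)$ has at least three infinite components, for some $r$ and hence, by transitivity, for every $s$.
Take $A=\{0,1\}$ and call $s$ {\it marked} if $c(s,s)=1$.
Consider the rule: if two marked states at distance $2r+1$ from $s$ lie in different components of $W\setminus B_{r}(s)$, then $s$ is marked.
Let $k$ be its constant.

If $d(s,t)=2r+1$ and the component of $t$ in $W\setminus B_{r}(s)$ does not contain $o$, then every walk from $o$ to $t$ meets $B_{r}(s)$.
Hence
$$d(o,t)\geq(d(o,s)-r)+(r+1)>d(o,s).\eqno{(*)}$$
So a finite configuration $c$ marking exactly $B_{2k+2r+1}(o)$ is lawful.
Let $U=D\setminus B_{k}(o)$.
Then $c_{U}$ does not mark $o$, and marks the same states as $c$ outside $B_{2k}(o)$.
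Among the states of $B_{2k}(o)$ unmarked by $c_{U}$, let $s$ be farthest from $o$.
Two infinite components of $W\setminus B_{r}(s)$ avoid $o$, and each contains a state at distance $2r+1$ from $s$.
These two states lie in $B_{2k+2r+1}(o)$ and, by $(*)$, are farther from $o$ than $s$ is.
So $c_{U}$ marks them, and must mark $s$: a contradiction.
\end{proof}

A {\it circulation} is an integer-valued function on the pairs with $d(s,t)\leq1$ such that $c(s,t)=-c(t,s)$ and $\sum_{t}c(s,t)=0$ for all $s$.
We identify an oriented simple cycle with the circulation carrying one unit around it.
Recall that a finitely supported circulation is a sum of cycles contained in its support.

\begin{lemma}\label{l:cycles}
If every rule is tame then, for some $\ell$, every cycle is a sum of cycles of length at most $\ell$.
\end{lemma}
\begin{proof}
For $A=\{-1,0,1\}$, the circulations are the lawful configurations of a rule.
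Let $k$ be its constant, and let $c$ be a cycle.
Adding the states of $D$ one at a time, we write $c$ as a sum of differences $c_{U\cup\{s\}}-c_{U}$.
Each is a circulation supported in $B_{k}(s)$, hence a sum of cycles of length at most $b_{k}$.
\end{proof}

\begin{lemma}\label{l:one}
If every rule is tame then $\Gamma$ has at least two ends.
\end{lemma}
\begin{proof}
Suppose $\Gamma$ has one end.
With $\ell$ as in Lemma~\ref{l:cycles}, let $A=\Z/(\ell+3)\Z$.
Consider the rule saying that $f(s)=c(s,s)$ changes by $-1$, $0$ or $1$ along each edge, and let $k$ be its constant.
For lawful $c$, these increments sum to $0$ around cycles of length at most $\ell$, hence around all cycles.
So they are the increments of a function $h:W\rightarrow\Z$.
If $c$ is finite, $h$ is constant on the unique infinite component of $\{s:\ f(s)=0\}$, which is cofinite.
Normalise this constant to $0$, and call $h$ the {\it height} of $c$.

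Choose $k'\geq k$ such that, for every $s$, the finite components of $W\setminus B_{k}(s)$ lie in $B_{k'}(s)$.
The functions $f$ of $c_{U}$ and of $c_{U\cup\{s\}}$ agree outside $B_{k}(s)$.
So the difference of their heights is constant on the infinite component of $W\setminus B_{k}(s)$, and therefore vanishes outside $B_{k'}(s)$.
It changes by at most $2$ along an edge, and each state of $B_{k'}(s)$ is within distance $2k'+1$ of a state outside that ball.
Hence it is bounded by $4k'+2$.
Adding the states of $D$ one at a time, we see that only those in $B_{k'}(o)$ affect the height at $o$.
Thus every finite lawful configuration has height at most $(4k'+2)b_{k'}$ at $o$.
But for every $m$, the function $\max\{0,m-d(o,s)\}$ is the height of such a configuration: a contradiction.
\end{proof}

\begin{proposition}\label{p:ends}
Let $\Gamma$ be an infinite, connected, locally finite, vertex-transitive symmetric frame.
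If $\Gamma$ does not have exactly two ends then $\Log(\Gamma)$ is nullary for elementary unification.
\end{proposition}
\begin{proof}
By Lemmas~\ref{l:tame}, \ref{l:many} and~\ref{l:one}.
\end{proof}

This covers the grids $\Z^{n}$ with $n\geq2$ and, more generally, all locally finite Cayley graphs of groups that are not virtually cyclic.
Having two ends does not by itself exclude nullary elementary formulas.
Consider $\Z\times\{0,1\}$, with $(i,a)$ adjacent to $(j,b)$ iff $|i-j|\leq1$.
Identifying $(i,0)$ with $(i,1)$ for all $i$, or for all $i\neq0$, gives bounded morphisms onto $\Lambda_{3}$ and onto a $3$-tailed frame.
By Lemma~\ref{l:chain}, the logic of this two-ended frame is nullary for elementary unification.

\section{Conclusion}
The two chains found by Balbiani and Gencer illustrate a general law.
In a symmetric logic, unifiers with a common instance have a common generalisation, so every set of unifiers falls apart into single generators and chains.
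In $\KB$, $\KDB$ and $\KTB$, what parameters add to the possible profiles is exactly the possibility of infinitely many such parts.
These logics remain nullary, but they contain formulas of all four types.
On the line, parameters are responsible for nullariness itself.

Two questions are left open.
We have not determined which two-ended homogeneous frames have a logic that is finitary for elementary unification; we have only shown that some do and some do not.
Nor do we know whether $\K$ has an infinitary formula, since our analysis of $\iota$ relies on symmetry throughout.

\end{document}
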